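# A SHORT PROOF OF THE ASYMPTOTIC EFFICIENCY OF KRIGING WITH A COMPATIBLE COVARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

> Kriging predictors are usually computed from a covariance function other than the true one. Stein (1988) showed that the resulting loss of efficiency vanishes along a fixed sequence of observation sites, provided the optimal predictor is mean square consistent and the two covariance functions define mutually absolutely continuous Gaussian measures. We give a short proof of this theorem in its full generality, with unknown regression coefficients in the mean and without assuming the field to be Gaussian. The proof consists of integrating the cosine of the standardized prediction error against the likelihood ratio, and it uses no criterion for the equivalence of Gaussian measures. Under the same assumptions, it shows that the reported prediction variance is asymptotically correct, and it gives bounds that are uniform over all linear functionals that can be consistently predicted.

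*AMS subject classifications.* Primary 62M20; secondary 60G30, 60G60.

*Key words and phrases.* Kriging, equivalence of Gaussian measures, likelihood ratio, characteristic function.

**1. Introduction.** Kriging predicts an unobserved value of a spatial process by a weighted sum of observed values. Let $z(\cdot)$ be a random field on a region $R$, with finite second moments and with

$$Ez(x)=\beta'f(x), \tag{1}$$

where the function $f$ is known and the vector $\beta$ is not. A linear predictor of $z(x)$ that is unbiased for every $\beta$ has the form

$$\sum_{i=1}^N\lambda_i z(x_i),\qquad\text{where}\quad \sum_{i=1}^N\lambda_i f(x_i)=f(x). \tag{2}$$

The kriging predictor is the one with the smallest error variance [Goldberger (1962)]. Its weights depend on the covariance function, which in practice is not known exactly.

Yakowitz and Szidarovszky (1985) gave conditions under which kriging with a wrong covariance function remains consistent. Stein (1988) obtained a much sharper conclusion for *compatible* covariance functions. Two covariance functions are compatible on $R$ if the Gaussian measures on $R$ having these covariances and a common mean are mutually absolutely continuous. Stein proved that if the optimal predictor is consistent, then the predictor computed from a compatible covariance function is asymptotically efficient. His proof is by contradiction. It extracts two successive subsequences and proves a law of large numbers for the squared standardized errors from their fourth moments. It then transfers this law from one measure to the other, using a bound on variance ratios from Ibragimov and Rozanov (1978) and uniform integrability.

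Later work made the convergence uniform over predictands [Stein (1990; 1999, Chapter 4)] and found necessary and sufficient conditions for uniform efficiency [Kirchner and Bolin (2022)]. These treatments of compatible covariances rest on the characterization of equivalent Gaussian measures by a Hilbert–Schmidt condition [Feldman (1958) and Hájek (1958)]. Under other hypotheses, Putter and Young (2001) treat estimated covariance functions by means of contiguity, and Bevilacqua and Araya (2026) treat spectral densities with asymptotically proportional polynomial tails.

In this paper we derive Stein's theorem from a single inequality, whose proof is a two-line computation. Under the true measure, the standardized kriging error is independent of the contrasts observed so far. The likelihood ratio, restricted to the σ-field of all contrasts, is nearly a function of those already observed. Reweighting by it therefore barely changes the expected cosine of the error. For a centered normal variable, the expected cosine determines the variance.

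The underlying principle has well-known precedents. Blackwell and Dubins (1962) used the convergence of likelihood ratios to show that forecasts under equivalent measures merge, and Stein (1999, Chapter 4) notes the relevance of their theorem to kriging. Rényi (1958) showed that limit laws of mixing sequences survive an absolutely continuous change of measure. We use neither theorem, but our lemma is an elementary instance of the same idea. The standardized error, and the reduction of efficiency to two variance ratios in (9) below, are taken from Stein (1988). Our contribution is the direct evaluation of those ratios.

Section 2 contains the theorems and their proofs. Section 3 compares the argument with the other routes to the result.

**2. Main results.** Let $K_0$ be the true covariance function and $K_1$ the assumed one. Fix $x$ and a sequence of sites $x_1,x_2,\ldots$ in $R$. For $j=0,1$, let $e_j(N)$ be the error of a predictor of the form (2) that has minimum error variance under $K_j$. If there are several such predictors, any one may be taken. We consider only $N$ large enough for a predictor of the form (2) to exist.

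The error of a predictor (2) does not involve $\beta$, and its variance is determined by the covariance function, whatever the distribution of the field. Also, subtracting a common mean does not affect the equivalence of two measures. We may therefore compute all variances under the *centered Gaussian* measures $P_0$ and $P_1$ with covariance functions $K_0$ and $K_1$. We write $E_j$ and $V_j$ for expectation and variance under $P_j$.

For compatible covariances, a predictor is almost surely exact under $P_0$ if and only if it is so under $P_1$. Hence, for each $N$, the four variances $V_i(e_j(N))$ are either all positive or all zero. In the second case we define their ratios to be 1, and there is nothing to prove for that $N$.

THEOREM 1 [Stein (1988)]. *Let $z(\cdot)$ have mean* (1), *and let $K_0$ and $K_1$ be compatible on $R$. If*

$$\lim_{N\to\infty}V_0(e_0(N))=0, \tag{3}$$

*then*

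$$\lim_{N\to\infty}\frac{V_0(e_0(N))}{V_0(e_1(N))}=1. \tag{4}$$

The original statement also takes $R$ to be bounded and $x$ to be an unobserved limit point of the sites. That is the natural setting for (3), but the proof needs only (3) itself.

Besides the Radon–Nikodym theorem and basic properties of the normal distribution, we use one general fact, the $L^1$ part of Lévy's upward theorem [Williams (1991), Section 14.2]. It says that if σ-fields $\mathcal F_N$ increase and generate $\mathcal F$, and $X$ is integrable and $\mathcal F$-measurable, then $E|X-E(X\mid\mathcal F_N)|\to0$.

PROOF OF THEOREM 1. Let

$$H_N=\Big\{\sum_{i=1}^N\lambda_i z(x_i):\ \sum_{i=1}^N\lambda_i f(x_i)=0\Big\}$$

be the space of contrasts among the first $N$ observations. The errors of the predictors (2) are exactly the elements of $e_0(N)+H_N$. Let $\mathcal F_N$ be the σ-field generated by $H_N$ and the null sets, which are the same for $P_0$ and $P_1$. Let $\mathcal F$ be the σ-field generated by all the $\mathcal F_N$. Write $L$ for the density of $P_1$ with respect to $P_0$ on $\mathcal F$, and put $L_N=E_0(L\mid\mathcal F_N)$. By Lévy's theorem,

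$$\delta_N=E_0|L-L_N|\to0. \tag{5}$$

LEMMA. *Let $y$ be $\mathcal F$-measurable. Suppose that under $P_0$ it is $N(0,1)$ and independent of $\mathcal F_N$, and that under $P_1$ it is $N(0,v)$. Then*

$$\big|\exp(-v/2)-\exp(-1/2)\big|\le\delta_N. \tag{6}$$

PROOF. A $N(0,\sigma^2)$ variable has expected cosine $\exp(-\sigma^2/2)$. Since $y$ is $\mathcal F$-measurable,

$$E_0(L\cos y)=E_1\cos y=\exp(-v/2).$$

Since $y$ is independent of $L_N$ under $P_0$, and $E_0L_N=1$,

$$E_0(L_N\cos y)=E_0\cos y=\exp(-1/2).$$

Subtract, and use $|\cos y|\le1$. □

Take $y=e_0(N)/V_0(e_0(N))^{1/2}$. It is $N(0,1)$ under $P_0$, and it is centered normal under $P_1$ with variance $v=V_1(e_0(N))/V_0(e_0(N))$. The other two hypotheses of the lemma hold as follows.

(a) *Independence.* For $h\in H_N$, the function $t\mapsto V_0(e_0(N)+th)$ is smallest at $t=0$. So under $P_0$ the error $e_0(N)$ is uncorrelated with $H_N$ and, by joint normality, independent of $\mathcal F_N$.

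(b) *Measurability.* For $M\ge N$, the difference $e_0(N)-e_0(M)$ belongs to $H_M$. By (3), it converges to $e_0(N)$ in $L^2(P_0)$ as $M\to\infty$. So $e_0(N)$ is $\mathcal F$-measurable.

Now (5) and (6) give

$$\frac{V_1(e_0(N))}{V_0(e_0(N))}\to1. \tag{7}$$

In particular, $V_1(e_1(N))\le V_1(e_0(N))\to0$, so (3) also holds with the indices 0 and 1 exchanged. Compatibility is symmetric, so (7) holds with the indices exchanged as well:

$$\frac{V_0(e_1(N))}{V_1(e_1(N))}\to1. \tag{8}$$

Finally, since each predictor is optimal under its own covariance function,

$$1\le\frac{V_0(e_1(N))}{V_0(e_0(N))}\le\frac{V_0(e_1(N))}{V_1(e_1(N))}\cdot\frac{V_1(e_0(N))}{V_0(e_0(N))}\to1. \tag{9}$$

This is (4). □

The limits (7) and (8) are the second theorem of the original paper, which therefore needs no further argument.

THEOREM 2 [Stein (1988)]. *If $K_0$ and $K_1$ are compatible on $R$ and* (3) *holds, then*

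$$\lim_{N\to\infty}\frac{V_0(e_0(N))}{V_1(e_0(N))}=\lim_{N\to\infty}\frac{V_1(e_1(N))}{V_0(e_1(N))}=1.$$

Thus the error variance reported by someone who uses $K_1$ is asymptotically equivalent to the error variance actually incurred.

The proof also covers predictands such as the mean square integral $\int_R z(x)\,dx$. Call $T$ a *linear functional* if it has mean $\beta'f_T$ for a known vector $f_T$, and $T-\beta'f_T$ is a mean square limit, under $K_0$, of finite linear combinations of values of the centered field. In the centered Gaussian model, these combinations converge in $P_0$-probability, and hence in $P_1$-probability. Limits in probability of centered jointly normal variables are centered and jointly normal, and their second moments converge. So $T$ is centered and jointly normal with the field under both measures, and its covariances under $P_1$ are the limits of those computed from $K_1$.

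Define $e_j(N)$ for $T$ by putting $f_T$ in place of $f(x)$ in (2). Let $\delta_N'$ be the quantity (5) with $P_0$ and $P_1$ exchanged. Both $\delta_N$ and $\delta_N'$ tend to zero, and neither depends on $T$. This yields an explicit form of the uniform efficiency first established by Stein (1990).

THEOREM 3. *Let $K_0$ and $K_1$ be compatible on $R$, and let $N$ be so large that $\delta_N,\delta_N'\le1/10$. Let $T$ be any linear functional that satisfies* (3) *and has a linear unbiased predictor based on $z(x_1),\ldots,z(x_N)$. Then*

$$\left|\frac{V_1(e_0(N))}{V_0(e_0(N))}-1\right|\le4\delta_N,\qquad \left|\frac{V_0(e_1(N))}{V_1(e_1(N))}-1\right|\le4\delta_N',$$

*and*

$$1\le\frac{V_0(e_1(N))}{V_0(e_0(N))}\le(1+4\delta_N)(1+4\delta_N').$$

PROOF. The proof of Theorem 1 applies without change to $T$. Put $t=\delta_N\exp(1/2)$, so that $t\le1.65\,\delta_N\le0.165$. Inequality (6) says that $|\exp\{-(v-1)/2\}-1|\le t$. Therefore

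$$|v-1|\le-2\log(1-t)\le\frac{2t}{1-t}\le4\delta_N.$$

This is the first bound. The second follows by exchanging the indices, and the third follows from the inequalities in (9). □

**3. Discussion.** The simplification comes from the choice of test function. The direct way to study the variance of $y$ is through $y^2$, as in Stein (1988). But $y^2$ is unbounded, so additional moment estimates are needed to pass from one measure to the other. The function $\cos y$ determines the variance equally well, and because it is bounded, the integrability of $L$ is enough.

There is a quick derivation of (7) from the Feldman–Hájek theorem. By that theorem, the difference of the two covariance forms is represented by a Hilbert–Schmidt operator. The standardized errors tend weakly to zero, so the quadratic form of this operator tends to zero along them. In that derivation the work lies in showing that absolute continuity forces the operator to be compact, and the proof above bypasses this step entirely. One could also start from the theorem of Blackwell and Dubins (1962). One would then have to prove or quote the merging of conditional distributions, and convert distances in total variation into ratios of mean squared errors. The lemma gives the variance ratio at once.

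The fact (5) that we use instead has nothing to do with Gaussian measures, and it is elementary. The variables $X$ for which $E(X\mid\mathcal F_N)\to X$ in $L^1$ form a closed subspace, because conditional expectation is a contraction. This subspace contains the indicators of the sets in the algebra $\bigcup_N\mathcal F_N$, and these span a dense subspace of $L^1(\mathcal F)$.

Our argument concerns the sufficiency of compatibility only. Compatibility is not necessary, since multiplying a covariance function by a positive constant leaves the predictor unchanged; see Kirchner and Bolin (2022) for the exact conditions for uniform efficiency. We also give no rate for $\delta_N$, which depends on the covariance functions and on the sites.

**4. Conclusions.** When the optimal predictor is consistent, kriging with a covariance function compatible with the true one is asymptotically efficient and reports an asymptotically correct variance. Both facts follow from inequality (6), applied once in each direction. The right-hand side of (6) does not involve the predictand, so the same argument gives uniformity over the linear functionals that can be consistently predicted.
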